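# Moderate deviations for stochastic gradient Langevin averages with sharp dependence on the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a relative Gaussian tail bound for self-normalized time averages of stochastic gradient Langevin dynamics, with constants independent of the dimension $d$. The drift is Lipschitz and weakly dissipative, and the observable is Lipschitz with nondegenerate Poisson energy. The gradient noise is directionally sub-Gaussian and obeys a mean-square increment bound. The constants in these hypotheses stay fixed as $d$ varies. For step size $\eta$, horizon $T=m\eta$, burn-in time at least a constant times $\log d$, and at most $\exp(\eta^{-1/4})$ iterations, the relative error at level $x$ is at most

$$C(1+x)\big(T^{-1/2}+\eta\sqrt{dT}\big)$$

whenever this quantity is small. With a tuned step size, $m\gg\sqrt d\,r^4$ averaged iterates therefore give Gaussian tails up to radius $r$. An Ornstein–Uhlenbeck model shows that this budget is necessary in the regime $\eta\to0$, $T\to\infty$. If the one-step weak defect is removed exactly and $\eta\sqrt d$ is small, the bound becomes $C\{(1+x)T^{-1/2}+(1+x)^2\eta\}$, in which $d$ does not appear.

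## 1 Introduction

Run stochastic gradient Langevin dynamics (SGLD) in $\mathbb R^d$ with step size $\eta$, and average $m$ iterates to estimate an invariant mean of the limiting diffusion. When the error is normalized by the empirical energy of the Poisson solution, it is approximately standard normal. We ask how many iterates are needed for its tail probabilities to be Gaussian in ratio up to a level $r$, and how this number grows with $d$. Simultaneous inference needs accuracy of this kind, since a Bonferroni rule for $p$ observables uses $r\approx\sqrt{2\log p}$.

Two scales govern the answer. The finite horizon $T=m\eta$ requires $r=o(\sqrt T)$. The discretization moves the mean of a Lipschitz observable by as much as $\eta\sqrt d$, which requires $r\eta\sqrt{dT}\to0$. Theorem 2.2 shows that, under Assumption 2.1 and after a logarithmic burn-in time, these two conditions suffice for runs of at most $\exp(\eta^{-1/4})$ steps. Proposition 7.1 shows that neither can be dropped. Together they give the budget $m\gg\sqrt d\,r^4$. We take the Poisson solution as given and do not study its computation.

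The closest earlier result is Theorem 2.2 of Sun [Sun26]. It treats fixed $d$, a drift and noise covariance factor of class $C^6$, and an observable of class $C^5$. It assumes $r^4\log T/T\to0$ and needs about $r^7$ iterates for the uncorrected average. Corollary 2.4 recovers that theorem with the weaker condition $r^2/T\to0$. Sun built on Dai, Fan, and Lu [DFL26], who allow Lipschitz observables in a smaller range, and on the Euler–Maruyama results of Lu, Tan, and Xu [LTX22] and Fan, Hu, and Xu [FHX24]. Chen, Jiang, Lu, and Wang [CJLW26] treat stochastic gradient descent. Jirak [Jir26] obtains the classical error $(1+x^3)/\sqrt n$ for deterministically standardized sums of $n$ weakly dependent terms. These Langevin and gradient-descent tail bounds do not track the dimension.

The order $\eta\sqrt d$ is known for the stationary Wasserstein bias in strongly log-concave models; see Li, Zha, and Tao [LZT22] and, without third derivatives, Pedrotti and Whalley [PeW26]. We need a pathwise counterpart that holds without convexity and fails only with exponentially small probability.

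The proof shows that the joint Laplace transform of the numerator and the energy has no zeros in a complex polydisc of dimension-free size. It does so by propagating a modulus of continuity through the backward recursion for the logarithm. The modulus comes from reflection coupling [Ebe16, EM19], and Conforti [Con23] uses the same principle for real Hamilton–Jacobi–Bellman equations. Deriving tails from an analytic cumulant generating function is classical [SS91]. Tilting at the self-normalized threshold and completing the square follows [Sun26]; see also [FS22]. The discretization error is written as a divergence and controlled by a discrete version of the forward–backward martingale decomposition of Lyons and Zheng [LZ88]. The gradient noise is absorbed into the injected Gaussian noise, an idea used in [DNR23, PaW26, XR26].

Section 2 states the results. Section 3 contains the one-step estimates, Section 4 bounds the weak defect, and Section 5 carries out the tilting. Section 6 completes the proofs, and Section 7 proves necessity. Appendix A bounds the Poisson solution.

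## 2 Model and main results

### 2.1 Dynamics and assumptions

Consider the recursion

$$X_{k+1}=X_k+\eta b(X_k)+\eta Z(X_k,\zeta_{k+1})+\sqrt{\eta\delta}\,\xi_{k+1},\qquad X_0=x_0. \tag{1}$$

The $\xi_k$ are independent with standard Gaussian law $\gamma$ on $\mathbb R^d$. The $\zeta_k$ are i.i.d. and independent of them, and $Z$ is jointly measurable. Let $P_\eta$ be the transition kernel. We discard $n\ge0$ iterates and average the next $m$. Put

$$N=n+m,\qquad T=m\eta,\qquad T_0=n\eta,\qquad q(x)=1+|x|^2/d.$$

**Assumption 2.1.** *There are constants $\delta,K_1>0$ and $L\ge1$ such that, for all $x,y,t\in\mathbb R^d$:*

*(i) $|b(0)|+|x_0|\le L\sqrt d$, and*

$$|b(x)-b(y)|\le L|x-y|,\qquad \langle b(x)-b(y),x-y\rangle\le-K_1|x-y|^2+L;$$

*(ii) $\mathbb EZ(x,\zeta)=0$ and $\mathbb Ee^{\langle t,Z(x,\zeta)\rangle}\le\exp\{Lq(x)|t|^2/2\}$;*

*(iii) $\mathbb E|Z(x,\zeta)-Z(y,\zeta)|^2\le L\{|x-y|^2+q(x)+q(y)\}$;*

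*(iv) the observable $h$ is $L$-Lipschitz.*

Condition (iii) holds for noise that is Lipschitz in mean square, and for noise with bounded total variance. In fixed dimension it follows from (ii) after enlarging $L$. Thus the noise covariance may be discontinuous, and Assumption 2.1 is implied by that of [Sun26]. Nonconvex potentials are allowed. Uniformity in $d$ does require the additive constant in (i) to remain bounded.

### 2.2 The Poisson normalizer and the exact correction

Let $\mathcal L=b\cdot\nabla+\frac\delta2\Delta$, let $\pi$ be the invariant law of the corresponding diffusion, and set $\theta=\pi h$. By Lemma A.1, the equation $\mathcal Lf=h-\theta$ has a Lipschitz $C^2$ solution, unique up to a constant. Define the weak defect

$$\mathcal D=P_\eta f-f-\eta\mathcal Lf.$$

Write $\bar v=m^{-1}\sum_{k=n}^{N-1}v(X_k)$, let $Y=\overline{|\nabla f|^2}$, and put

$$W=\frac{\sqrt T\,(\bar h-\theta)}{\sqrt{\delta Y}},\qquad W^*=\frac{\sqrt T\,(\bar h+\eta^{-1}\bar{\mathcal D}-\theta)}{\sqrt{\delta Y}}. \tag{2}$$

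Both are set to zero when $Y=0$. The exact correction in $W^*$ takes the place of the first-order correction of [Sun26], which involves four derivatives of $f$.

### 2.3 Moderate deviations uniformly in the dimension

Write $\overline\Phi=1-\Phi$. Let $\rho=\rho(\delta,K_1,L)\in(0,1]$ be the rate in Lemma 3.2, and set $B=1+\sqrt d\,e^{-\rho T_0}$. For $x\ge0$ define

$$\mathcal E(x)=(1+x)\Big(\frac B{\sqrt T}+\eta\sqrt{dT}\Big),\qquad \mathcal E^*(x)=\frac{(1+x)B}{\sqrt T}+(1+x)^2\eta.$$

**Theorem 2.2** (Relative Gaussian tails in every dimension)**.** *Suppose Assumption 2.1 holds, $\pi|\nabla f|^2\ge\nu>0$, and $\log N\le\eta^{-1/4}$. There are $c_*,C>0$, depending only on $(\delta,K_1,L,\nu)$, for which the following holds for every $x\ge0$.*

*(i) If $\mathcal E(x)\le c_*$, then*

$$\left|\frac{\mathbb P(\pm W>x)}{\overline\Phi(x)}-1\right|\le C\mathcal E(x). \tag{3}$$

*(ii) If $\eta\sqrt d\le c_*$ and $\mathcal E^*(x)\le c_*$, then*

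$$\left|\frac{\mathbb P(\pm W^*>x)}{\overline\Phi(x)}-1\right|\le C\mathcal E^*(x). \tag{4}$$

*Both bounds also hold with $\ge x$ in place of $>x$.*

The factor $B$ is at most $2$ once $T_0\ge\rho^{-1}\log d$. In fixed dimension it is bounded without any burn-in.

**Corollary 2.3** (Explicit observation schedule)**.** *Suppose Assumption 2.1 holds and $\pi|\nabla f|^2\ge\nu$. Take $\eta=m^{-1/2}d^{-1/4}$ and $n=\lceil(\rho\eta)^{-1}\log d\rceil$. There are $c,C>0$, depending only on $(\delta,K_1,L,\nu)$, such that*

$$\left|\frac{\mathbb P(\pm W>x)}{\overline\Phi(x)}-1\right|\le C(1+x)\Big(\frac{\sqrt d}m\Big)^{1/4}\qquad\text{for }1\le1+x\le c\Big(\frac m{\sqrt d}\Big)^{1/4}.$$

*Proof.* Here $B\le2$ and $T^{-1/2}=\eta\sqrt{dT}=(\sqrt d/m)^{1/4}$. Also $N\le C\eta^{-2}$, and $\eta\le m^{-1/2}\le c^2$ whenever the range is nonempty. So $\log N\le\eta^{-1/4}$ for small $c$, and (3) applies. □

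In particular, Bonferroni intervals for $p\ge2$ observables with common constants are asymptotically valid when $m\gg\sqrt d\,(\log p)^2$.

**Corollary 2.4** (Fixed dimension)**.** *Let the model be fixed and satisfy Assumption 2.1 of [Sun26]. Let $W^{(j)}_{m,\eta}$, $j\in\{0,1\}$, be the statistics in equation (6) of that paper, with no burn-in. If $\eta\to0$, $r\to\infty$ and*

$$r^2/T\to0,\qquad r^2\eta\to0,\qquad r\eta^{j+1}\sqrt T\to0,$$

*then $\mathbb P(\pm W^{(j)}_{m,\eta}>x)/\overline\Phi(x)\to1$ uniformly on $0\le x\le r$, and likewise with $\ge x$.*

## 3 Localization, contraction and the one-step law

Throughout Sections 3–5, Assumption 2.1 holds, $T\ge1$ and $\log N\le\eta^{-1/4}$. The number $\epsilon=\eta\sqrt d$ lies below a dimension-free threshold, which we lower finitely many times. Note that $\eta\le\epsilon$.

Call $F\in C^2(\mathbb R^d)$ *regular* if $|\nabla F|\le G$ and $\|D^2F\|_{\rm HS}\le G$ everywhere. We then write $w=\delta|\nabla F|^2$, which is bounded and Lipschitz. The constants $c,C$, and those implicit in $O(\cdot)$, depend only on $(\delta,K_1,L,G)$.

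We use two dimension-free properties of $\gamma$: concentration of Lipschitz functions, and the Poincaré inequality $\|g-\gamma g\|_{L^p(\gamma)}\le C_p\|\nabla g\|_{L^p(\gamma)}$ for $p\ge2$ [Pis86].

A random vector $\Xi$ has *proxy* $a$ if $\mathbb Ee^{t\cdot\Xi}\le e^{a|t|^2/2}$ for all $t$. As in [Sun26], integrating the identity $e^{\vartheta|v|^2}=\int e^{\sqrt{2\vartheta}\,u\cdot v}\gamma(du)$ gives

$$\mathbb Ee^{\vartheta|y+\Xi|^2}\le(1-2\vartheta a)^{-d/2}\exp\Big\{\frac{\vartheta|y|^2}{1-2\vartheta a}\Big\},\qquad0\le2\vartheta a<1. \tag{5}$$

### 3.1 Cutoffs and occupation

Let $\Pi_R$ be the projection onto the closed ball of radius $R$. The *$R$-chain* is (1) with $Z(\Pi_Rx,\zeta)$ in place of $Z(x,\zeta)$. We use the two radii

$$R_1=20\sqrt d\,\epsilon^{-1/4},\qquad R_2=\Big(\frac{\delta d}{4L\epsilon}\Big)^{1/2},$$

which satisfy $R_1\le R_2$ for small $\epsilon$. In Sections 3–5, $(X_k)$ is an $R$-chain with $R\le R_2$ and $P$ is its kernel. The kernel with $Z=0$ is denoted by $P^0$.

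One step from $x$ can be written as

$$X_1=y+\sqrt{\eta\delta}\,\omega,\qquad y=x+\eta b(x),\qquad\omega=\xi+\Xi,\qquad\Xi=\sqrt{\eta/\delta}\,Z(\Pi_Rx,\zeta).$$

The vector $\Xi$ has proxy $s_x^2=\eta Lq(\Pi_Rx)/\delta$. The choice of $R_2$ ensures that

$$s_x^2\sqrt d\le1/2,\qquad s_x^2\le C\eta q(x). \tag{6}$$

**Lemma 3.1** (Gaussian comparison and occupation)**.** *The law of $\omega$ has a density $p_x$ with respect to $\gamma$, and*

$$\|p_x-1\|_{L^2(\gamma)}\le2s_x^2\sqrt d,\qquad\|g(\omega)\|_p\le2\|g\|_{L^{2p}(\gamma)}\quad(p\ge1). \tag{7}$$

*With $Q=\eta\sum_{k=n}^{N-1}q(X_k)$, we have*

$$\sup_k\mathbb E|X_k|^2\le Cd,\qquad\mathbb Ee^{sQ}\le e^{CsT}\ \ (0\le s\le c),\qquad\mathbb P\Big(\max_{k<N}|X_k|>R_2\Big)\le e^{-c/\eta}. \tag{8}$$

*Proof.* We have $p_x(v)=\mathbb Ee^{v\cdot\Xi-|\Xi|^2/2}$. Let $\Xi'$ be an independent copy of $\Xi$. The second-moment identity for Gaussian mixtures [IS03], followed by (5) and (6), gives

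$$\int p_x^2\,d\gamma=\mathbb Ee^{\Xi\cdot\Xi'}\le\mathbb Ee^{s_x^2|\Xi|^2/2}\le(1-s_x^4)^{-d/2}\le1+2ds_x^4.$$

This is the first bound in (7). The second follows by Cauchy–Schwarz.

Assumption 2.1(i) yields

$$|y|^2\le(1-K_1\eta)|x|^2+Cd\eta. \tag{9}$$

The vector $\sqrt{\eta\delta}\,\omega$ has proxy $2\eta\delta$. Hence (5) with $\vartheta=K_1/(16\delta)$ gives

$$\mathbb E_xe^{\vartheta|X_1|^2}\le\exp\{\vartheta(1-K_1\eta/2)|x|^2+Cd\eta\}.$$

By Jensen's inequality and induction, $\mathbb Ee^{\vartheta|X_k|^2}\le e^{Cd}$ for all $k$. Multiplying the one-step bound from time $n$ to time $N$ then gives $\mathbb Ee^{cdQ}\le e^{CdT}$. Jensen's inequality now proves the first two claims in (8).

The exit probability is at most $Ne^{Cd-\vartheta R_2^2}$. This proves the third claim, because $R_2^2\asymp d/\epsilon=\sqrt d/\eta$. □

### 3.2 A dimension-free contraction

**Lemma 3.2** (Propagation of a modulus)**.** *There are $\rho\in(0,1]$ and a function $\psi$, with $\psi(0)=0$ and $u+\sqrt\eta\le\psi(u)\le Cu+\sqrt\eta$ for $u>0$, that have the following property. For measurable $U:\mathbb R^d\to\mathbb C$, put*

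$$[U]=\sup_{x\ne x'}\frac{|U(x)-U(x')|}{\psi(|x-x'|)}.$$

*For the $R_1$-chain,*

$$[U]\le M,\quad\|\phi\|_\infty\le\rho\eta M\quad\Longrightarrow\quad[PU+\phi]\le(1-\rho\eta)M. \tag{10}$$

*Proof.* Set $\psi(u)=u+A(1-e^{-\alpha u})+\sqrt\eta$ for $u>0$, with $\alpha$ and $A$ chosen below. It suffices to couple steps from $x$ and $x'$ so that, with $u=|x-x'|>0$,

$$\mathbb E\psi(|X_1-X_1'|)\le\psi(u)-c\eta(1+u). \tag{11}$$

Indeed, the right side is at most $(1-\rho\eta)\psi(u)-2\rho\eta$ for small $\rho$, and (10) follows.

First apply the drift and the gradient noise, using the same $\zeta$ for both points. Let $\hat u$ be the resulting distance. Since $q\circ\Pi_{R_1}\le401\eta^{-1/2}$, Assumption 2.1(i) and (iii) give

$$\mathbb E\hat u^2\le u^2+2\eta u(C-c_1u)+C\eta^{3/2},\qquad c_1=K_1/2.$$

Consequently $\mathbb E\hat u\le s$, where

$$s=u+\eta(C_0-c_1u)\ \text{ if }u\ge\sqrt\eta,\qquad s=u+C_0\eta^{3/4}\ \text{ if }u<\sqrt\eta.$$

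Next add the Gaussian noise by running reflection-coupled Brownian motions for time $\eta$. Their distance $\varsigma_t$ is a Brownian motion of variance $4\delta t$, absorbed at zero. Let $\mathcal K\psi(s)=\mathbb E[\psi(\varsigma_\eta)\mid\varsigma_0=s]$.

This function is the Gaussian convolution of the odd extension of $\psi$. Its derivative is therefore the Gaussian convolution of a nonnegative symmetric unimodal measure. Hence $\mathcal K\psi$ is increasing and concave on $[0,\infty)$. By Jensen's inequality, the left side of (11) is at most $\mathcal K\psi(s)$.

Suppose $u\ge\sqrt\eta$, so that $s\ge\sqrt\eta/2$. With a probability $p=p(\delta)>0$, the driving Brownian motion stays within $\sqrt\eta/2$ of its starting point up to time $\eta$. Itô's formula for $e^{-\alpha\varsigma_t}$ gives

$$\mathcal K\psi(s)\le\psi(s)-2\delta pA\alpha^2\eta e^{-\alpha(s+\sqrt\eta)}\le\psi(s)-\delta pA\alpha^2\eta e^{-\alpha u}.$$

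By concavity, $\psi(s)\le\psi(u)+\eta(C_0-c_1u+C_0A\alpha e^{-\alpha u})$. Choosing $\alpha=(C_0+1)/(\delta p)$, we obtain

$$\mathcal K\psi(s)\le\psi(u)+\eta(C_0-c_1u-A\alpha e^{-\alpha u}).$$

Take $A$ so large that $A\alpha e^{-\alpha u}\ge C_0+c_1/2$ for $u\le1+2C_0/c_1$. Then (11) holds with $c=c_1/2$.

If $u<\sqrt\eta$, then $s\le2\sqrt\eta$, and absorption has probability at least some $p'(\delta)>0$. Thus $\mathcal K\psi(s)\le\psi(u)+C\eta^{3/4}-p'\sqrt\eta$, which implies (11) for small $\eta$. □

### 3.3 One-step exponential estimates

Write $\langle x\rangle=\sqrt{d+|x|^2}=\sqrt{dq(x)}$.

**Lemma 3.3** (The complex logarithm of one step)**.** *If $[U],[U']\le2$, then $\Gamma(U)(x)=\operatorname{Log}\mathbb E_xe^{U(X_1)-PU(x)}$ is well defined, and*

$$|\Gamma(U)|\le C\eta[U]^2,\qquad|\Gamma(U)-\Gamma(U')|\le C\eta([U]+[U'])[U-U']. \tag{12}$$

*Moreover, $|PU(x)-P^0U(x)|\le C\eta[U]\langle x\rangle$.*

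*Proof.* By inf-convolution, the real and imaginary parts of $U$ lie within $C\sqrt\eta\,[U]$ of $C[U]$-Lipschitz functions. Gaussian concentration and (7) show that $D=U(X_1)-PU(x)$ satisfies

$$\|D\|_p\le C[U]\sqrt{p\eta},\qquad p\ge1.$$

Summing the exponential series gives $|\mathbb Ee^D-1|\le C\eta[U]^2\le1/2$ and $\|e^D-1\|_2\le C\sqrt\eta\,[U]$. This proves the first bound.

For the second, define $D'$ from $U'$ in the same way, and apply Cauchy–Schwarz to

$$\mathbb E(e^D-e^{D'})=\int_0^1\mathbb E\big[(D-D')(e^{tD+(1-t)D'}-1)\big]\,dt.$$

Finally, Cauchy–Schwarz and (7) give $|PU-P^0U|\le Cs_x^2\sqrt{d\eta}\,[U]$. By (6), $s_x^2\le s_x\le C\sqrt{\eta q(x)}$. □

The next lemma compares the variance of an increment with the energy at the *end* of the step. This choice allows an error free of $d$.

**Lemma 3.4** (Variance matching)**.** *For regular $F$ and real $|\lambda|\le1$,*

$$\Big|\log\mathbb E_x\exp\Big\{\lambda\big(F(X_1)-PF(x)\big)-\tfrac12\lambda^2\eta\,w(X_1)\Big\}\Big|\le C\lambda^2\eta^2q(x), \tag{13}$$

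$$|PF(x)-P^0F(x)|\le C\eta^2\sqrt d\,q(x). \tag{14}$$

*Proof.* Put $\phi(v)=F(y+\sqrt{\eta\delta}\,v)/\sqrt{\eta\delta}$, and decompose

$$\phi(v)=\gamma\phi+a\cdot v+\mathcal R(v),\qquad a=\gamma(\nabla\phi).$$

Since $\|D^2\phi\|_{\rm HS}\le C\sqrt\eta$, the Poincaré inequality gives $\|\nabla\mathcal R\|_{L^2(\gamma)}\le C\sqrt\eta$. The function $|\nabla\mathcal R|$ is $C\sqrt\eta$-Lipschitz, so the same order holds in each fixed $L^p(\gamma)$. The $L^p$ Poincaré inequality and (7) then give

$$\|\mathcal R\|_p+\|\nabla\mathcal R\|_p\le C_p\sqrt\eta,$$

both under $\gamma$ and under the law of $\omega$. In particular, $PF-P^0F=\sqrt{\eta\delta}\int(p_x-1)\mathcal R\,d\gamma$ satisfies (14).

Let $D=\phi(\omega)-\mathbb E\phi(\omega)$ and $\beta=\eta+s_x^2$. Then

$$\mathbb ED^2=|a|^2+\mathbb E(a\cdot\Xi)^2+2\mathbb E[(a\cdot\omega)\mathcal R]+O(\eta),$$

$$\mathbb E|\nabla\phi|^2=|a|^2+2\mathbb E[a\cdot\nabla\mathcal R]+O(\eta).$$

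Integration by parts in $\xi$ gives $\mathbb E[(a\cdot\xi)\mathcal R]=\mathbb E[a\cdot\nabla\mathcal R]$. Therefore

$$\mathbb ED^2-\mathbb E|\nabla\phi|^2=\mathbb E(a\cdot\Xi)^2+2\mathbb E[(a\cdot\Xi)\mathcal R]+O(\eta)=O(\beta).$$

Also $\|D-a\cdot\xi\|_3\le C\sqrt\beta$, so $\mathbb ED^3=O(\sqrt\beta)$. Finally,

$$\mathbb E[D|\nabla\phi|^2]=\mathbb E[D(|\nabla\phi|^2-|a|^2)]=O(\sqrt\eta).$$

With $t=\lambda\sqrt{\eta\delta}$, the exponent in (13) is $tD-t^2|\nabla\phi|^2/2$. The variable $D$ is uniformly sub-Gaussian and $\nabla\phi$ is bounded. Taylor's formula thus gives

$$\mathbb Ee^{tD-t^2|\nabla\phi|^2/2}=1+O(t^2\beta+|t|^3\sqrt\beta+t^4)=1+O(t^2\beta).$$

This error is small, and by (6) it is at most $C\lambda^2\eta^2q(x)$. □

## 4 The accumulated weak defect

For Lipschitz data, the pointwise bound on $\mathcal D$ is only of order $\eta^{3/2}\sqrt d$. We show that its time average is of order $\eta^2\sqrt d$. Recall from Lemma A.1 that $f$ is regular with $G=G(\delta,K_1,L)$.

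**Proposition 4.1** (Pathwise bias bound)**.** *Let $\mathcal D=Pf-f-\eta\mathcal Lf$ for the $R$-chain, where $R\le R_2$. For every $t\ge1$,*

$$\mathbb P\Big(\Big|\sum_{k=n}^{N-1}\mathcal D(X_k)\Big|>Ct\,\eta\sqrt d\,T\Big)\le Ce^{-tT}. \tag{15}$$

*Proof. The defect as a divergence.* By (14), replacing $P$ with $P^0$ changes $\mathcal D$ by $O(\eta^2\sqrt d\,q)$. Let $\mathsf B$ be a standard Brownian motion, and set $x_s=x+sb(x)+\sqrt\delta\,\mathsf B_s$. Itô's formula and the Poisson equation give

$$(P^0f-f-\eta\mathcal Lf)(x)=\int_0^\eta\mathbb E\big[h(x_s)-h(x)-\nabla f(x_s)\cdot(b(x_s)-b(x))\big]\,ds.$$

Let $H_s=e^{s\delta\Delta/2}$ and $g_s(x)=\mathbb E\nabla f(x_s)$. Then $|g_s|\le C$, and $\|Dg_s\|_{\rm HS}\le C$ almost everywhere.

The Poincaré inequality bounds the total covariance of $\nabla f(x_s)$ and $b(x_s)$ by $Cs\sqrt d$. Deleting $sb(x)$ from the arguments of $h$ and $b$ costs $Cs|b(x)|\le Cs\sqrt d\,q(x)$. The integrand therefore equals

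$$(H_s-I)h-g_s\cdot(H_s-I)b+O(s\sqrt d\,q). \tag{16}$$

The first two terms are $O(\sqrt{sd})$ everywhere.

Put $M_s=\int_0^sD(H_ub)\,du$. Its operator norm is at most $Ls$, so $\|M_s\|_{\rm HS}\le Ls\sqrt d$. Almost everywhere,

$$(H_s-I)h=\frac\delta2\operatorname{div}\int_0^s\nabla H_uh\,du,$$

$$g_s\cdot(H_s-I)b=\frac\delta2\big\{\operatorname{div}(M_s^\top g_s)-\langle Dg_s,M_s\rangle_{\rm HS}\big\}.$$

Define the vector field

$$v=\frac\delta{2\eta^2}\int_0^\eta\Big(\int_0^s\nabla H_uh\,du-M_s^\top g_s\Big)ds.$$

It is Lipschitz, because the second derivatives of $H_uh$ and $H_ub$ grow at most like $u^{-1/2}$ as $u\downarrow0$. We have shown that, almost everywhere,

$$\mathcal D=\eta^2\operatorname{div}v+O(\eta^2\sqrt d\,q),\qquad|v|\le C,\qquad|\operatorname{div}v|\le C\sqrt{d/\eta}.$$

For $k>n$, the state $X_k$ has a conditional density, so this identity applies to it. For $k=n$, use the everywhere bound from (16). Since $Q\ge T\ge1$,

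$$\sum_{k=n}^{N-1}\mathcal D(X_k)=\eta^2\sum_{k=n+1}^{N-1}\operatorname{div}v(X_k)+O(\eta\sqrt d\,Q).$$

By (8), $Q\le CtT$ outside an event of probability $e^{-tT}$.

Set $\beta_k=b(X_{k-1})+Z(\Pi_RX_{k-1},\zeta_k)$. With all sums over $n<k<N$, write $\eta\delta\sum\operatorname{div}v(X_k)=I_1-I_2+I_3$, where

$$I_1=\sum\big\{\eta\delta\operatorname{div}v(X_k)-\sqrt{\eta\delta}\,v(X_k)\cdot\xi_k\big\},$$

$$I_2=\eta\sum v(X_k)\cdot\beta_k,\qquad I_3=\sum v(X_k)\cdot(X_k-X_{k-1}).$$

It remains to bound each of these by $C\sqrt{td}\,T$ outside an event of probability $Ce^{-tT}$.

*The forward martingale.* Gaussian integration by parts shows that the summands of $I_1$ are martingale differences. They are bounded by $C\sqrt\eta(\sqrt d+|\xi_k|)$, so they have conditional proxy $C\eta d$. Hence $I_1$ has proxy $CdT$, which gives the required bound.

*The drift energy.* Let $\mathcal I=\eta\sum_{k=n+1}^N|\beta_k|^2$. By (5) and (6),

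$$\mathbb E_{k-1}e^{\eta|\beta_k|^2/(2\delta)}\le e^{C\eta dq(X_{k-1})}.$$

Thus $\mathbb Ee^{\mathcal I/(2\delta)-CdQ}\le1$, and so $\mathbb P(\mathcal I>C_1tdT)\le2e^{-tT}$. Since $|I_2|\le C\sqrt{T\mathcal I}$, this controls $I_2$.

*The backward martingale.* Define a probability $\widetilde{\mathbb P}$ by $d\mathbb P/d\widetilde{\mathbb P}=\ell$, where

$$\ell=\prod_{k=n+1}^N\exp\Big\{\frac{\beta_k\cdot(X_k-X_{k-1})}\delta-\frac{\eta|\beta_k|^2}{2\delta}\Big\}.$$

Under $\widetilde{\mathbb P}$, for $k>n$ the increment $X_k-X_{k-1}$ is $\mathcal N(0,\eta\delta I)$ and independent of the past and of $\zeta_k$. In particular $\widetilde{\mathbb E}[\ell^2e^{-\mathcal I/\delta}]=1$. By Cauchy–Schwarz, every event $E$ satisfies

$$\mathbb P(E,\ \mathcal I\le C_1tdT)\le e^{C_1tdT/(2\delta)}\,\widetilde{\mathbb P}(E)^{1/2}. \tag{17}$$

Put $\Sigma_j=X_{n+j}-X_n$. Under $\widetilde{\mathbb P}$, given $X_n$ and $(\Sigma_i)_{i\ge j}$, the vector $\Sigma_j-\Sigma_{j-1}-\Sigma_j/j$ is centered Gaussian with covariance at most $\eta\delta I$. So $I_3$ is a reversed martingale with proxy $CT$, plus a term bounded by $C\sum_{j\le m}|\Sigma_j|/j$.

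The last sum has mean at most $2\sqrt{\delta dT}$. It is also a $2\sqrt{\delta T}$-Lipschitz function of the standardized increments. Therefore, for all sufficiently large $u$,

$$\widetilde{\mathbb P}\big(|I_3|>u\sqrt{td}\,T\big)\le3e^{-cu^2tdT}.$$

Choosing a large constant $u$ and applying (17) completes the proof. □

## 5 Complex exponential tilting

Fix a regular $F$, and put

$$S=\sum_{k=n}^{N-1}(F-PF)(X_k),\qquad V=\eta\sum_{k=n}^{N-1}w(X_k). \tag{18}$$

For $z\in\mathbb C^2$, write $|z|=\max(|z_1|,|z_2|)$.

### 5.1 A zero-free polydisc

**Proposition 5.1** (The joint Laplace transform)**.** *For the $R_1$-chain, $|\mathbb ES|\le CB$. There is a dimension-free $\varepsilon_0>0$ such that $\mathbb Ee^{z_1S+z_2V}=e^{\Psi(z)}$ for $|z|<\varepsilon_0$, where $\Psi$ is holomorphic and*

$$|\Psi(z)-z_1\mathbb ES-z_2\mathbb EV|\le CT|z|^2. \tag{19}$$

*For real $|\lambda|<\varepsilon_0$,*

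$$|\Psi(\lambda,-\lambda^2/2)|\le C(B|\lambda|+\eta T\lambda^2). \tag{20}$$

*Proof.* By (10), $[P^nF]\le Ge^{-\rho T_0}$. Hence, by (8),

$$|\mathbb ES|=|\mathbb E[P^nF(x_0)-P^nF(X_m)]|\le C\sqrt d\,e^{-\rho T_0}.$$

*The backward recursion.* Set $U_N=0$ and

$$U_k=\mathbf 1_{\{k\ge n\}}\{z_1(F-PF)+z_2\eta w\}+PU_{k+1}+\Gamma(U_{k+1}). \tag{21}$$

We claim that $[U_k-z_1F]\le C_1|z|$ for $n\le k\le N$. This holds at $k=N$ if $C_1\ge G$. For the induction step, write

$$U_k-z_1F=P(U_{k+1}-z_1F)+\{z_2\eta w+\Gamma(U_{k+1})\}.$$

By (12), the term in braces is bounded by $C\eta\{|z|+(C_1+G)^2|z|^2\}$. This is at most $\rho\eta C_1|z|$ if we choose first $C_1$ large and then $\varepsilon_0$ small. So (10) proves the claim.

For $k<n$, (10) and (12) give $[U_k]\le(1-\rho\eta)[U_{k+1}]$. Thus the recursion is well defined, and

$$\max_k[U_k]\le C|z|,\qquad\eta\sum_k[U_k]^2\le CT|z|^2. \tag{22}$$

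Since $Pe^U=e^{PU+\Gamma(U)}$, the Markov property gives $\mathbb Ee^{z_1S+z_2V}=e^{U_0(x_0)}$. Absolute integrability follows from the case of real $z$. By (12) and induction, $\Psi(z):=U_0(x_0)$ is continuous in $z$. It is a continuous logarithm of a holomorphic function, and is therefore holomorphic. Unrolling (21) gives

$$\Psi(z)=z_1\mathbb ES+z_2\mathbb EV+\sum_{k<N}\mathbb E\,\Gamma(U_{k+1})(X_k),$$

and (19) follows from (12) and (22).

*The martingale curve.* Take $z=(\lambda,-\lambda^2/2)$. Put $U^*=\lambda F-\lambda^2\eta w/2$ and

$$\mathcal M_\lambda=\exp\sum_{k=n}^{N-1}\{U^*(X_{k+1})-\lambda PF(X_k)\}=e^{\lambda S-\lambda^2V/2+U^*(X_N)-U^*(X_n)}.$$

Then $\log\mathbb E\mathcal M_\lambda=U_0'(x_0)$, where $U'$ solves (21) with terminal value $U^*$ and with $U^*$ subtracted at step $n$.

Let $\Delta_k=U_k'-U_k$. As long as $[U'_{k+1}]\le C|\lambda|$, (12) gives

$$|\Gamma(U'_{k+1})-\Gamma(U_{k+1})|\le C\eta|\lambda|[\Delta_{k+1}]\le\rho\eta[\Delta_{k+1}].$$

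By (10), it follows that

$$[\Delta_k]\le(1-\rho\eta)[\Delta_{k+1}]+\mathbf 1_{\{k=n\}}[U^*].$$

Since $[U^*]\le C|\lambda|$, this closes the induction and shows that $\eta\sum_k[\Delta_k]\le C|\lambda|$. Unrolling the recursion for $\Delta$ gives

$$\log\mathbb E\mathcal M_\lambda-\Psi(z)=\mathbb EU^*(X_N)-\mathbb EU^*(X_n)+O(\lambda^2)=-\lambda\mathbb ES+O(\lambda^2).$$

It remains to show that $|\log\mathbb E\mathcal M_\lambda|\le C\eta T\lambda^2$. By (13), for $|\lambda|\le1$,

$$\mathbb E[\mathcal M_\lambda e^{-C\lambda^2\eta Q}]\le1\le\mathbb E[\mathcal M_\lambda e^{C\lambda^2\eta Q}]. \tag{23}$$

Let $p=1+\eta$, whose conjugate exponent is $p/\eta$. Because $w$ is bounded,

$$\mathcal M_\lambda\le\mathcal M_{p\lambda}^{1/p}e^{C\eta T\lambda^2},\qquad\mathcal M_{\lambda/p}\le\mathcal M_\lambda^{1/p}e^{C\eta T\lambda^2}.$$

For small $\lambda$, (8) gives $\|e^{C\lambda^2\eta Q}\|_{p/\eta}\le e^{C'\eta T\lambda^2}$. Hölder's inequality and the left side of (23) at $p\lambda$ now give the upper bound. Hölder's inequality and the right side of (23) at $\lambda/p$ give the lower bound. □

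### 5.2 Removing the inner cutoff

The probability of leaving the ball of radius $R_1$ need not be small compared with $\overline\Phi(x)$. We therefore estimate it under the tilt.

**Lemma 5.2** (Tilted exit bound)**.** *Let $\bar X$ be the $R$-chain with $R\in\{R_1,R_2\}$. Let $\bar P$ be its kernel and $\bar S,\bar V$ its sums (18). Put $\tau=\inf\{k:|\bar X_k|>R_1\}$. After decreasing $\varepsilon_0$, every real $z$ with $|z|<\varepsilon_0$ satisfies*

$$\mathbb E\big[e^{z_1\bar S+z_2\bar V};\ \tau<N\big]\le2N^{-3}e^{\Psi(z)}.$$

*Proof.* The symbols $P,\Gamma,U_k$ refer to the $R_1$-chain, and $\bar\Gamma$ refers to $\bar P$. Let $\bar S_k,\bar V_k$ be the partial sums over $n\le j<k$, and set

$$\Lambda_k=\exp\{z_1\bar S_k+z_2\bar V_k+U_k(\bar X_k)\}.$$

For $\phi=0$ or $\phi=\langle\cdot\rangle$, (21) shows that $\mathbb E_k[\Lambda_{k+1}e^{\phi(\bar X_{k+1})}]/\Lambda_k$ equals

$$\exp\big\{\bar P\phi+(\bar P-P)(U_{k+1}-\mathbf 1_{\{k\ge n\}}z_1F)+\bar\Gamma(U_{k+1}+\phi)-\Gamma(U_{k+1})\big\}$$

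evaluated at $x=\bar X_k$. By Lemma 3.3 and (22), the last three terms total at most $C\eta(1+|z|\langle x\rangle)$.

For $\phi=0$, the ratio is one when $|x|\le R_1$. Otherwise it is at most $e^{\langle x\rangle/2}\le e^{\langle x\rangle-R_1/2}$.

For $\phi=\langle\cdot\rangle$, (9) and Jensen's inequality give $\bar P\phi(x)\le\langle x\rangle+\eta(C\sqrt d-K_1\langle x\rangle/2)$. For small $\varepsilon_0$, the ratio is then at most

$$\exp\{\langle x\rangle+\eta(C\sqrt d-K_1\langle x\rangle/4)\}\le e^{\langle x\rangle}+e^{C_2\sqrt d}.$$

Put $\alpha_k=\mathbb E[\Lambda_ke^{\langle\bar X_k\rangle}]$ and $e_k=\mathbb E[\Lambda_k;\tau<k]$. Then $e_0=0$, and we may take $\alpha_0\le e^{C_2\sqrt d}\Lambda_0$. Since $\mathbb E[\Lambda_k;\tau\ge k]\le\Lambda_0$, the preceding bounds give

$$\alpha_{k+1}\le\alpha_k+e^{C_2\sqrt d}(\Lambda_0+e_k),\qquad e_{k+1}\le e_k+e^{-R_1/2}\alpha_k.$$

For small $\epsilon$, we have $C_2\sqrt d\le R_1/4$ and $R_1/4\ge5\eta^{-1/4}\ge5\log N$. If $e_j\le\Lambda_0$ for all $j\le k<N$, then $\alpha_j\le2Ne^{C_2\sqrt d}\Lambda_0$ for these $j$. Hence

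$$e_{k+1}\le2N^2e^{-R_1/4}\Lambda_0\le2N^{-3}\Lambda_0\le\Lambda_0.$$

The lemma follows by induction, since $\Lambda_0=e^{\Psi(z)}$. □

### 5.3 The tail at the self-normalized threshold

The next statement uses only the Laplace transform. Its constants depend only on $A$.

**Proposition 5.3** (From the polydisc to relative tails)**.** *Let $A\ge1$, and let $(S,V)$ satisfy $0\le V\le AT$ and $\mathbb EV\ge T/A$. Suppose $\mathbb Ee^{z_1S+z_2V}=e^{\Psi(z)}$ for $|z|<1/A$, where $\Psi$ is holomorphic, $\Psi(0)=0$ and $|\Psi|\le AT$. Suppose also that $\kappa(\lambda)=\Psi(\lambda,-\lambda^2/2)$ satisfies*

$$|\kappa(\lambda)|\le A(B|\lambda|+\eta T\lambda^2)\qquad\text{for real }|\lambda|<1/A.$$

*If $\mathcal E^*(x)\le c$, then*

$$\mathbb P(S>x\sqrt V)=\overline\Phi(x)\{1+O(\mathcal E^*(x))\}, \tag{24}$$

*and the same holds with $\ge$. Moreover, let $\mu$ be a nonnegative measure on $\mathbb R\times[0,AT]$ whose Laplace transform is at most $e^{\Psi}$ at the real points of the polydisc. Then*

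$$\mu(S\ge x\sqrt V)\le Ce^{-x^2/2},\qquad\mu(V\le T/(2A))\le e^{-cT}. \tag{25}$$

*Proof.* Abbreviate $\mathcal E^*=\mathcal E^*(x)$. By Cauchy's estimates, the derivatives of $\Psi$ through order three are $O(T)$ on $|z|\le1/(2A)$. In particular, $\Psi(0,-u)\le-uT/A+Cu^2T$ for small $u>0$. Markov's inequality gives the second bound in (25).

*Choice of the tilt.* For small real $\lambda$, the quantity $\sigma^2=\partial_2\Psi(\lambda,-\lambda^2/2)$ lies in $[T/(2A),AT]$. By continuity, choose $0\le\lambda\le x\sqrt{2A/T}$ with $\lambda\sigma=x$. Define

$$\frac{d\mathbb Q}{d\mathbb P}=e^{\lambda S-\lambda^2V/2-\kappa(\lambda)},\qquad H=S-\frac\lambda2(V+\sigma^2),\qquad J=\frac{V-\sigma^2}\sigma.$$

Completing the square gives

$$S-x\sqrt V=H+\frac\lambda2(\sqrt V-\sigma)^2,\qquad|\sqrt V-\sigma|\le|J|,$$

and every event $E$ satisfies

$$\mathbb P(E)=e^{\kappa(\lambda)-x^2/2}\,\mathbb E^{\mathbb Q}[e^{-\lambda H};E]. \tag{26}$$

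Both the strict and the weak tail events contain $\{H>0\}$ and are contained in $\{H\ge-\lambda J^2/2\}$.

*The half-plane.* Differentiating $\Psi$ gives

$$\mathbb E^{\mathbb Q}J=0,\qquad\mathbb E^{\mathbb Q}H=\kappa'(\lambda),\qquad\operatorname{Var}^{\mathbb Q}H=\sigma^2+\kappa''(\lambda)+O(\lambda T).$$

On $[\lambda-T^{-1/2},\lambda+T^{-1/2}]$, we have $|\kappa|\le C\mathcal E^*$ and $|\kappa'''|\le CT$. Central differences with step $T^{-1/2}$ yield

$$T^{-1/2}|\kappa'(\lambda)|+T^{-1}|\kappa''(\lambda)|\le C\mathcal E^*.$$

Thus $H/\sigma$ has mean $O(\mathcal E^*)$ and variance $1+O(\mathcal E^*)$ under $\mathbb Q$.

Under every real tilt $z$ in a small fixed neighborhood of zero, the variance of $H$ remains comparable to $T$. On a fixed interval around zero, the logarithm of its characteristic function has third derivative $O(T)$. Esseen's smoothing inequality therefore gives the following fact.

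($*$) Under each such tilt, $H$ is within Kolmogorov distance $CT^{-1/2}$ of the normal law with the same mean and variance.

The function $u\mapsto e^{-xu}\mathbf 1_{\{u>0\}}$ has total variation at most two. A normal density with mean $O(\mathcal E^*)$ and variance $1+O(\mathcal E^*)$ differs from the standard one by $O(\mathcal E^*)$, both uniformly and in $L^1$. Hence

$$\mathbb E^{\mathbb Q}[e^{-\lambda H};H>0]=e^{x^2/2}\overline\Phi(x)+O\Big(T^{-1/2}+\frac{\mathcal E^*}{1+x}\Big). \tag{27}$$

*The curved strip.* For integers $k\ge0$, let $E_k^\pm=\{k\le\pm J<k+1\}$. These events are empty unless $k\le C\sqrt T$. Fix a small $\beta>0$. The additional tilt $e^{\pm\beta kJ}$ then stays within the neighborhood in ($*$), and

$$\mathbb E^{\mathbb Q}e^{\pm\beta kJ}\le e^{C\beta^2k^2}\le e^{\beta k^2/2}.$$

Applying ($*$) under this additional tilt gives

$$\mathbb Q\big(E_k^\pm,\ -\lambda(k+1)^2/2\le H\le0\big)\le Ce^{-\beta k^2/2}(k+1)^2\,T^{-1/2}.$$

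On this event $e^{-\lambda H}\le e^{\lambda^2(k+1)^2/2}$. We may assume $\lambda^2\le\beta/4$. Summing over $k$ and both signs, we obtain

$$\mathbb E^{\mathbb Q}[e^{-\lambda H};-\lambda J^2/2\le H\le0]\le CT^{-1/2}.$$

Now $e^{x^2/2}\overline\Phi(x)\asymp(1+x)^{-1}$ and $(1+x)T^{-1/2}\le\mathcal E^*$. So (26) and (27) prove (24).

Finally, on $E_k^\pm\cap\{S\ge x\sqrt V\}$,

$$1\le\exp\{\lambda H\pm\beta kJ+\lambda^2(k+1)^2/2-\beta k^2\}.$$

The $\mu$-integral of $e^{\lambda H\pm\beta kJ}$ is at most $e^{\kappa(\lambda)-x^2/2+\beta k^2/2}$. Summation gives the first bound in (25). □

## 6 Transfer to the empirical statistics

From now on, constants may also depend on $\nu$.

### 6.1 The untruncated chain

**Theorem 6.1** (Tails for a regular test function)**.** *Suppose Assumption 2.1(i)–(iii) holds and $\log N\le\eta^{-1/4}$. Let $F$ be regular with $\pi|\nabla F|^2\ge\nu$, and define $S,V$ by (18) for the chain (1), with $P=P_\eta$. There is $c_*=c_*(\delta,K_1,L,G,\nu)>0$ such that, if $\eta\sqrt d\le c_*$ and $\mathcal E^*(x)\le c_*$, then $S/\sqrt V$ satisfies (4), for both signs and both inequality conventions. Furthermore,*

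$$\mathbb P(V\le cT)\le Ce^{-cT}+e^{-c/\eta}. \tag{28}$$

*Proof.* Start with the $R_1$-chain. Let $u$ be the solution of $\mathcal Lu=w-\pi w$ from Lemma A.1. Then

$$V-T\pi w=\sum_{k=n}^{N-1}(Pu-u)(X_k)-\sum_{k=n}^{N-1}(Pu-u-\eta\mathcal Lu)(X_k).$$

The first sum has mean $O(B)$, by Proposition 5.1 applied to $u$. The second has mean $O(\eta\sqrt d\,T)$, by integrating (15) with a constant multiple of $w$ as the observable. Since $B\le c_*\sqrt T$, we obtain $\mathbb EV\ge\delta\nu T/2$ for small $c_*$. Proposition 5.1 now supplies the remaining hypotheses of Proposition 5.3. Thus (24) holds for the $R_1$-chain.

Drive all the chains by the same innovations. The $R_1$-chain and the $R_2$-chain have the same exit time $\tau$, and their pairs $(S,V)$ agree on $\{\tau\ge N\}$. By Lemma 5.2, the laws of these pairs restricted to $\{\tau<N\}$, multiplied by $N^3/2$, satisfy (25). So their tail probabilities differ by at most

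$$CN^{-3}e^{-x^2/2}\le C\mathcal E^*(x)\overline\Phi(x).$$

For both chains, $\mathbb P(V\le cT)\le Ce^{-cT}$ by (25).

By (8), the chain (1) and the $R_2$-chain give the same pair outside an event of probability $e^{-c/\eta}$. This proves (28). Since $x^2\le c_*^2T$ and $x^2\le c_*/\eta$, a small choice of $c_*$ gives

$$e^{-cT}+e^{-c/\eta}\le C\mathcal E^*(x)\overline\Phi(x). \tag{29}$$

This absorbs the last exceptional event, and also the event $\{V=0\}$. Replacing $F$ with $-F$ gives the other sign. □

### 6.2 Proofs of the main results

We use the following elementary comparison, a form of [Sun26, Lemma 5.1]. Suppose $|W_1-W_2|\le a$ outside an event of probability $p$, where $(1+x)a\le1$. Suppose the strict and weak tails of $\pm W_2$ have relative error at most $e\le1$ on $[0,x+1]$. Then those of $\pm W_1$ have, at $x$, relative error at most

$$C\{e+(1+x)a\}+p/\overline\Phi(x). \tag{30}$$

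To see this, compare with the thresholds $x\pm a$ and use $|(\log\overline\Phi)'(u)|\le C(1+|u|)$. If $x-a<0$, pass to the complement and use the opposite tail.

*Proof of Theorem 2.2.* The function $F=-f$ is regular by Lemma A.1. For this choice, $S=T(\bar h+\eta^{-1}\bar{\mathcal D}-\theta)$ and $V=\delta TY$. Thus $W^*=S/\sqrt V$, and (ii) follows from Theorem 6.1.

For (i), the arithmetic–geometric mean inequality gives

$$4(1+x)^2\eta\sqrt d\le\mathcal E(x)^2.$$

So if $\mathcal E(x)$ is small enough, part (ii) applies on $[0,x+1]$ with error $O(\mathcal E(x))$.

Apply Proposition 4.1 to the $R_2$-chain with $t=1$, and combine it with (8) and (28). Outside an event of probability $C(e^{-cT}+e^{-c/\eta})$,

$$|W-W^*|=V^{-1/2}\Big|\sum_{k=n}^{N-1}\mathcal D(X_k)\Big|\le C\eta\sqrt{dT}.$$

Now (29) and (30) give (3). □

*Proof of Corollary 2.4.* Let $L_\eta$, $f_\eta$ and $a_\eta$ be the modified generator, its Poisson solution and the first-order correction in [Sun26]. In that notation,

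$$W^{(j)}_{m,\eta}=V^{-1/2}\,\eta\sum_{k<m}(L_\eta f_\eta+j\eta a_\eta)(X_k),$$

where $V$ is formed from $F=-f_\eta$.

The hypotheses imply that eventually $T\le\eta^{-4}$, and hence $\log N\le\eta^{-1/4}$. Put $s=r^2+\log T$, so that $\eta s\to0$. We use three facts from [Sun26].

- By Lemmas A.2 and A.3, the derivatives of $f_\eta$ of orders one to six are uniformly bounded, $f_\eta\to f$ in $C^2_{\rm loc}$, and $\pi|\nabla f|^2>0$.
- By Lemma 3.1, in the uncut form noted in its Section 3, for $|x|^2\le Cs$ we have
$$|P_\eta f_\eta-f_\eta-\eta L_\eta f_\eta-j\eta^2a_\eta|(x)\le C\eta^{2+j}q(x)^{1+j}.$$
- By Lemma 3.2, outside an event of probability $o(\overline\Phi(r))$, we have $\max_{k<m}|X_k|^2\le Cs$ and $\eta\sum_{k<m}q(X_k)^{1+j}\le C(T+s^{1+j})$.

By the first fact, Theorem 6.1 applies to $F=-f_\eta$ with error $o(1)$ on $[0,r+1]$. By the other two and (28), outside an event of probability $o(\overline\Phi(r))$,

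$$r\big|W^{(j)}_{m,\eta}-S/\sqrt V\big|\le C\big\{r\eta^{1+j}\sqrt T+(\eta s)^{1+j}r/\sqrt T\big\}\to0.$$

Apply (30). □

## 7 Examples and the dimension boundary

Take $b(x)=-x$, $\delta=2$ and $x_0=0$, so that $\pi=\gamma$. Consider any sequence of parameters $(d,\eta,n,m,r)$ with

$$\eta\to0,\qquad T\to\infty,\qquad r\ge1,\qquad T_0\ge\rho^{-1}\log d,\qquad\log N\le\eta^{-1/4}.$$

Call a statistic *accurate* if both of its relative tail errors tend to zero uniformly on $[0,r]$.

Fix a nonzero smooth function $\varphi\ge0$ on $\mathbb R$ with compact support in $(1,2)$. Define

$$h_1(x)=x^{(1)},\qquad h_2=\mathcal Lf_2,\qquad f_2(x)=d^{-1/2}\sum_{i=1}^d\varphi(x^{(i)}).$$

Both observables satisfy the hypotheses of Theorem 2.2 with constants independent of $d$, for either noise law below.

**Proposition 7.1** (Necessity of the conditions)**.** *Along any such sequence, the following statements hold.*

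*(i) For $h_1$ and $Z=0$, we have $W=W^*$, and accuracy forces $r^2/T\to0$.*

*(ii) For $h_1$ and $Z\sim\gamma$, if $r^2/T\to0$, then accuracy of $W^*$ forces $r^2\eta\to0$.*

*(iii) For $h_2$ and $Z=0$, if $r^2/T\to0$, then accuracy of $W$ forces $r\eta\sqrt{dT}\to0$.*

*Consequently, when $Z=0$, the statistic $W$ is accurate for both $h_1$ and $h_2$ only if $m/(\sqrt d\,r^4)\to\infty$.*

*Proof.* Parts (i) and (ii) follow the linear computation of [Sun26, Proposition 7.2]. For $h_1$, we have $f=-x^{(1)}$, $Y=1$ and $\mathcal D=0$. Let $\sigma^2\in\{0,1\}$ be the variance of a coordinate of $Z$.

In $\eta\sum_{k=n}^{N-1}X_k^{(1)}$, the $i$th innovation has weight $1-(1-\eta)^{N-i}$ if $n<i<N$. It has weight $(1-\eta)^{n-i}\{1-(1-\eta)^m\}$ if $i\le n$. Summing the squares shows that $W=W^*$ is centered Gaussian with variance

$$v=(1+\eta\sigma^2/2)(1-u/T),$$

where eventually $u\in[1/2,2]$. Since $v\to1$, accuracy is equivalent to $r^2|v-1|\to0$. This proves (i) and (ii).

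For (iii), we have $\mathcal D(x)=\eta^2d^{-1/2}\sum_i\alpha_\eta(x^{(i)})$. By Taylor's formula and compactness of the support, $\alpha_\eta$ converges uniformly on $\mathbb R$ to

$$\alpha=\tfrac12x^2\varphi''-x\varphi'''+\tfrac12\varphi''''.$$

Gaussian integration by parts in one dimension gives

$$\gamma\alpha=\tfrac12\gamma(\varphi'')=\tfrac12\gamma\big((x^2-1)\varphi\big)>0.$$

The coordinates of $X_k$ are independent centered Gaussians with variance $\{1-(1-\eta)^{2k}\}/(1-\eta/2)$. So the average of $\alpha(X_k^{(i)})$ over $i\le d$ and $n\le k<N$ has mean tending to $\gamma\alpha$. This average is a $CT^{-1/2}$-Lipschitz function of the Gaussian innovations. With $a=\eta\sqrt{dT}$, Gaussian concentration yields

$$\mathbb P\Big(\sum_{k=n}^{N-1}\mathcal D(X_k)<ca\sqrt T\Big)\le e^{-cT}. \tag{31}$$

Suppose that $ra$ stays bounded away from zero along a subsequence. Passing to a further subsequence, either $a\to\infty$ or $a$ is bounded.

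Let $a\to\infty$. The sum $S$ is a martingale of variance $O(T)$ plus $f_2(X_N)-f_2(X_n)$. The latter has bounded variance and mean $O(\sqrt d\,e^{-T_0})=O(1)$. Thus $S=O_{\mathbb P}(\sqrt T)$. The numerator $T(\bar h_2-\theta)$ equals $S-\sum\mathcal D(X_k)$, so (31) gives $\mathbb P(W>0)\to0$. Accuracy fails at level zero.

Now let $a$ be bounded, and take $x=\min(r,1/a)$. Then $ax$ is bounded away from zero, and $\eta\sqrt d=a/\sqrt T\to0$. Also

$$(1+x)^2\eta\le\frac{(1+x)^2a}{\sqrt T}\le\frac{C(1+r)}{\sqrt T}\to0.$$

Since $V\le CT$, (31) and Theorem 2.2(ii) give

$$\mathbb P(W>x)\le\mathbb P(W^*>x+c'a)+e^{-cT}\le\big(e^{-c'ax}+o(1)\big)\overline\Phi(x).$$

Accuracy fails at level $x$, which proves (iii).

The last assertion follows from the identity $\sqrt d\,r^4/m=(r/\sqrt T)^3\cdot r\eta\sqrt{dT}$. □

## A Dimension-free Poisson estimates

Let $\mathcal P_t$ be the semigroup generated by $\mathcal L$. We use Eberle's contraction theorem [Ebe16] in the following form. Under Assumption 2.1(i), there is a unique invariant law $\pi$, it has a finite first moment, and

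$$\operatorname{Lip}(\mathcal P_t\phi)\le Ce^{-ct}\operatorname{Lip}(\phi), \tag{32}$$

where $C,c$ depend only on $(\delta,K_1,L)$. Explicit constants are given by [Sun26, Lemma A.1] with $\sigma_0=0$.

For the Ornstein–Uhlenbeck generator, the Hilbert–Schmidt bound below is a known estimate from Stein's method [CM08].

**Lemma A.1** (Gradient and Hilbert–Schmidt bounds)**.** *Under Assumption 2.1(i), for every Lipschitz $h$, the equation $\mathcal Lf=h-\pi h$ has a Lipschitz $C^2$ solution, unique up to a constant. It satisfies*

$$|\nabla f|+\|D^2f\|_{\rm HS}\le C(\delta,K_1,L)\operatorname{Lip}(h).$$

*Proof.* Normalize $\operatorname{Lip}(h)\le1$. Suppose first that $b$ and $h$ are smooth, with bounded derivatives of all positive orders. By (32),

$$f=-\int_0^\infty(\mathcal P_th-\pi h)\,dt$$

is a $C$-Lipschitz solution. It is smooth by elliptic regularity.

The field $g=\nabla f$ satisfies $\mathcal Lg=\nabla h-(Db)^\top g$. Hence $\Theta=(L+1)g-\mathcal Lg$ has $|\Theta|\le C$. Itô's formula with localization gives

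$$g=\int_0^\infty e^{-(L+1)t}\,\mathcal P_t\Theta\,dt.$$

Let $\mathsf X$ be the diffusion started at $x$, let $\mathsf B$ be its driving Brownian motion, and let $J_s$ be the derivative of its flow. For bounded continuous $\phi$, the Bismut–Elworthy–Li formula [EL94] states that

$$\partial_v\mathcal P_t\phi(x)=\frac1{t\sqrt\delta}\,\mathbb E\Big[\phi(\mathsf X_t)\int_0^tJ_sv\cdot d\mathsf B_s\Big].$$

Since $|J_sv|\le e^{Ls}|v|$, Cauchy–Schwarz yields $|\nabla\mathcal P_t\phi|^2\le e^{2Lt}(\delta t)^{-1}\mathcal P_t(\phi^2)$. Summing over the components of $\Theta$ gives

$$\|D\mathcal P_t\Theta\|_{\rm HS}\le e^{Lt}(\delta t)^{-1/2}\sup|\Theta|.$$

Integration in $t$ proves $\|D^2f\|_{\rm HS}\le C$.

In general, mollify $b$ and $h$. This preserves the Lipschitz and dissipativity constants. The corresponding solutions, anchored at zero, have a subsequence that converges in $C^1_{\rm loc}$. The limit $f$ obeys the same bounds almost everywhere and solves $\mathcal Lf=h-\theta'$ for some constant $\theta'$. Then $\Delta f$ is locally Lipschitz, so $f\in C^2$ by interior Schauder regularity.

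Itô's formula gives $\mathcal P_tf-f=\int_0^t\mathcal P_s(h-\theta')\,ds$. Integrating against $\pi$ shows that $\theta'=\pi h$. Finally, the difference of two Lipschitz solutions is $\mathcal P_t$-invariant, so it is constant by (32). □

## References

[CJLW26] P. Chen, H. Jiang, J. Lu, and J. Wang. "Normalized and self-normalized Cramér-type moderate deviations for stochastic gradient descent". 2026. arXiv: 2612.07081.

[CM08] S. Chatterjee and E. Meckes. "Multivariate normal approximation using exchangeable pairs". In: *ALEA* 4 (2008), pp. 257–283.

[Con23] G. Conforti. "Coupling by reflection for controlled diffusion processes: turnpike property and large time behavior of Hamilton–Jacobi–Bellman equations". In: *Annals of Applied Probability* 33 (2023).

[DFL26] H. Dai, X. Fan, and J. Lu. "Self-normalized Cramér-type moderate deviation of stochastic gradient Langevin dynamics". In: *Journal of Applied Probability* 63.3 (2026), pp. 1034–1061.

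[DNR23] A. Das, D. Nagaraj, and A. Raj. "Utilising the CLT structure in stochastic gradient based sampling: improved analysis and faster algorithms". In: *Conference on Learning Theory* (2023). arXiv: 2206.03792.

[Ebe16] A. Eberle. "Reflection couplings and contraction rates for diffusions". In: *Probability Theory and Related Fields* 166 (2016), pp. 851–886.

[EL94] K. D. Elworthy and X.-M. Li. "Formulae for the derivatives of heat semigroups". In: *Journal of Functional Analysis* 125.1 (1994), pp. 252–286.

[EM19] A. Eberle and M. B. Majka. "Quantitative contraction rates for Markov chains on general state spaces". In: *Electronic Journal of Probability* 24 (2019).

[FHX24] X. Fan, H. Hu, and L. Xu. "Normalized and self-normalized Cramér-type moderate deviations for the Euler–Maruyama scheme for the SDE". In: *Science China Mathematics* 67.8 (2024), pp. 1865–1880.

[FS22] X. Fan and Q.-M. Shao. "Cramér's moderate deviations for martingales with applications". 2022. arXiv: 2204.02562.

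[IS03] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[Jir26] M. Jirak. "Optimal Cramér-type moderate deviation principles, optimal transport and weak dependence". 2026. arXiv: 2612.02925.

[LTX22] J. Lu, Y. Tan, and L. Xu. "Central limit theorem and self-normalized Cramér-type moderate deviation for Euler–Maruyama scheme". In: *Bernoulli* 28.2 (2022), pp. 937–964.

[LZ88] T. J. Lyons and W. Zheng. "A crossing estimate for the canonical process on a Dirichlet space and a tightness result". In: *Astérisque* 157–158 (1988), pp. 249–271.

[LZT22] R. Li, H. Zha, and M. Tao. "Sqrt(d) dimension dependence of Langevin Monte Carlo". In: *International Conference on Learning Representations* (2022). arXiv: 2109.03839.

[PaW26] D. Paulin and P. A. Whalley. "Theoretical guarantees for stochastic gradient Langevin dynamics". 2026. arXiv: 2610.01651.

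[PeW26] F. Pedrotti and P. A. Whalley. "Wasserstein mixing time of the unadjusted Langevin algorithm". 2026. arXiv: 2608.02430.

[Pis86] G. Pisier. "Probabilistic methods in the geometry of Banach spaces". In: *Probability and Analysis*. Lecture Notes in Mathematics 1206. Springer, 1986.

[SS91] L. Saulis and V. A. Statulevičius. *Limit Theorems for Large Deviations*. Kluwer, 1991.

[Sun26] Z. Sun. "Moderate deviations for stochastic gradient Langevin averages with a computed Poisson normalizer". 2026. hexagon: 2611.01077v1.

[XR26] Y. Xiong and V. Rao. "Wasserstein bounds for Euler and randomized midpoint Langevin sampling with noisy gradients". 2026. arXiv: 2610.37858.
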